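# Can Every Rejection of a Factor Model Be Traded? Out-of-Sample Sharpe Ratios under Normal Returns

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We show that evidence against a factor model can be converted into out-of-sample performance when returns are normal with constant parameters. The number of assets is arbitrary, and their covariance matrix is unknown and unrestricted. Take any exact test of a $K$-factor model on $T\ge K+4$ observations, and express its $p$-value as a $t$-statistic with positive part $t_+$. With $K+3$ more observations, one portfolio rule raises the expected squared Sharpe ratio, in every such economy, by at least $(\mathbb E t_+^2-2)/T$, up to a degrees-of-freedom correction. The leading constant is optimal. Moreover, for benchmarks with $K=o(T)$ and bounded sample Sharpe ratios, whatever any test detects consistently with $T$ observations, an out-of-sample Sharpe ratio test detects with $(1+\epsilon)T$.

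***JEL classification***: G11; G12; C12; C58

***Keywords***: Factor models, Out-of-sample tests, Sharpe ratio, Estimation risk, Limits to arbitrage

## 1 Introduction

Researchers have hundreds of candidate factors and two ways of deciding whether they add anything to a benchmark model. One is to test their alphas, following Gibbons, Ross, and Shanken (1989, GRS). The other is to estimate a portfolio of them and see whether it raises the Sharpe ratio out of sample (OOS). With known parameters the two questions coincide (Barillas and Shanken, 2017). With estimated parameters they appear to separate. A test need only recognize that something is mispriced, and it may use any function of the data. An investor must name positions and hedge them, using a covariance matrix that she cannot estimate when the number of assets $N$ exceeds the sample size $T$.

Luo, Zhou, and Zhou (2024) take the second route. They estimate the efficient portfolio of 174 factors by a LASSO regression and propose the comparison of OOS Sharpe ratios as a general test of factor models in high dimension. This raises a question about the method itself. Can some other test find mispricing that no OOS comparison would reveal, whatever the portfolio rule?

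We answer this question for normal returns with constant parameters. We do not restrict $N$, the alphas, or the covariance matrix.

The first result is a finite-sample rate of exchange between significance and performance. Take any exact test of a $K$-factor model, and let $t$ be the Student statistic with the same one-sided $p$-value on $d=T-K-1\ge3$ degrees of freedom. Theorem 1 constructs a portfolio rule from the same data and $K+3$ further observations such that, in every economy,
$$
\mathbb E[\text{OOS gain in squared Sharpe ratio}]\ \ge\ \frac{(1-2/d)^2\,\mathbb E t_+^2-2}{T}.
$$
This is essentially the gain from a single prespecified asset with that $t$-statistic. Evidence scattered over a million assets is therefore worth as much as equally strong evidence about one.

The second result concerns power. It covers every test, including those that are valid only asymptotically or only for special covariance matrices. Suppose a test is consistent over some class of economies with $T$ observations, and the benchmark has $o(T)$ factors and bounded sample Sharpe ratios. Theorem 2 gives an OOS Sharpe ratio test that is consistent over that class with $(1+\epsilon)T$ observations, evaluation period included. The OOS test has exact size for every covariance matrix.

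The third result shows that Theorem 1 is close to the best possible. The coefficient of $\mathbb Et_+^2$ is asymptotically optimal, and so is the deduction of 2 in the utility form of the bound. With one observation fewer than the test uses, an investor may be able to earn almost nothing.

Three bodies of earlier work are closest to ours.

The first studies feasible Sharpe ratios. Kan and Zhou (2007) and Kan, Wang, and Zheng (2024) derive the OOS performance of plug-in and shrinkage rules when $N<T$. Da, Nagel, and Xiu (2024) characterize the best feasible Sharpe ratio when alphas are drawn from a common cross-sectional distribution. Martin and Nagel (2022) obtain in-sample rejections without OOS predictability in a market where prices change as investors learn. These papers analyze particular rules or economies. Our bound holds for every exact test and every normal economy with constant parameters.

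The second concerns testing. High-dimensional alpha tests include Fan, Liao, and Yao (2015), Pesaran and Yamagata (2024), and Chernov et al. (2025), and Feng et al. (2026) use such a test to select factors. The power lost by holding data out is studied by Cox (1975), Inoue and Kilian (2005), and Hansen and Timmermann (2015). For specific classes of distributions, Kim et al. (2021), Gerber, Han, and Polyanskiy (2023), and Kim and Ramdas (2024) show that hold-out tests are optimal up to constant factors. Jin (2009) links classification to the sparse detection boundary of Donoho and Jin (2004) for independent coordinates. Theorem 2 applies to arbitrary classes of normal economies and loses no constant factor.

The third relates testing to prediction and betting (Yao, 1982; Shafer, 2021). With a known covariance matrix, identities between information and estimation error connect evidence to squared Sharpe ratios (Guo, Shamai, and Verdú, 2005). These arguments use either unrestricted bets or a known noise distribution. Our investor has neither, and removing these two requirements is the main task of the proofs.

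Section 2 sets up the problem and states the two theorems. Section 3 gives implications and sharpness results, and Section 4 concludes. Proofs are collected in the Appendices.

## 2 Methodology

### 2.1 Factor Models and Out-of-Sample Tests

Let $f_t\in\mathbb R^K$ be the excess returns on the benchmark factors, with $K=0$ allowed. Let $r_t\in\mathbb R^N$ be those on the candidates. We maintain one assumption.

**A1.** *Returns satisfy $r_t=\alpha+Bf_t+\varepsilon_t$, where the $\varepsilon_t$ are i.i.d. $N(0,\Sigma)$ and independent of the factors. The parameter $\theta=(\alpha,B,\Sigma)$ is unknown, and $\Sigma$ is positive definite.*

All probabilities are conditional on the factor returns. In each block of observations, the factors and the constant are taken to be linearly independent. A *rule* is a Borel function of the data, with values in $\mathbb R^N$, that does not depend on $\theta$.

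The candidates' weights in the tangency portfolio are proportional to $\omega=\Sigma^{-1}\alpha$. Hence $\alpha=0$ says that none of them enters the pricing kernel. For a position $w$, write $\|w\|_\Sigma^2=w'\Sigma w$ and define
$$
A(w)=\frac{w'\alpha}{\|w\|_\Sigma},\qquad U(w)=2w'\alpha-w'\Sigma w,
$$
with $A(0)=0$. Optimally combining $w'r_t$ with the benchmark raises the maximum squared Sharpe ratio by $A(w)^2$. When $K=0$, $A(w)$ is the Sharpe ratio itself. The quantity $U(w)/(2\gamma)$ is the mean-variance utility of the factor-hedged position $w/\gamma$ at risk aversion $\gamma$. With $\zeta=\alpha'\Sigma^{-1}\alpha$,
$$
U(w)=\zeta-\|w-\omega\|_\Sigma^2\ \le\ A(w)_+^2. \tag{1}
$$

For a block of $T$ observations, put
$$
d=T-K-1,\qquad \tau=\frac{T}{1+\hat\zeta_f},
$$
where $\hat\zeta_f$ is the benchmark's maximum squared Sharpe ratio in that block, computed from maximum likelihood moments.

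The *OOS Sharpe ratio test* takes a position $\hat w$ estimated from earlier data, replacing it by the first asset if it is zero. In a later block it regresses $\hat w'r_t$ on a constant and $f_t$, and it rejects when the intercept's statistic $t_{\rm out}$ is large. This is the one-sided GRS comparison of the hold-out Sharpe ratios with and without $\hat w$. Given $\hat w$,
$$
t_{\rm out}\ \overset{\mathcal D}{=}\ \frac{\sqrt{\tau_{\rm out}}\,A(\hat w)+\xi}{\sqrt{\chi^2_{d_{\rm out}}/d_{\rm out}}}, \tag{2}
$$
where $\xi$ is standard normal and independent of the denominator. The size is thus exact for every $N$ and $\Sigma$.

### 2.2 Geometric Interpretation of Exact Tests

Let $R$ and $F$ be the $T\times N$ and $T\times K$ return matrices. Choose an orthonormal basis of $\mathbb R^T$ in three parts:

- the columns of $Q_F$, which span the columns of $F$;
- the normalized residual $q_0$ from regressing $\mathbf 1$ on $F$, for which $q_0'\mathbf 1=\sqrt\tau$;
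- the remaining vectors $q_1,\dots,q_d$.

The data are equivalent to the independent normal quantities
$$
Y=R'Q_F,\qquad x=R'q_0\sim N(\sqrt\tau\,\alpha,\Sigma),\qquad z_i=R'q_i\sim N(0,\Sigma). \tag{3}
$$
We call the $z_i$ *contrasts* and write $X=(x,z_1,\dots,z_d)$.

When $\alpha=0$, the law of $X$ is unchanged by $X\mapsto XO$ for any orthogonal matrix $O$ of order $d+1$. Call a Borel $p$-value $p(Y,X)\in[0,1]$ *conditionally valid* if, for almost every $(Y,X)$ and a Haar-distributed $O$,
$$
\Pr{}_O\{p(Y,XO)\le v\}\le v\quad\text{for all }v\in[0,1]. \tag{4}
$$

**Proposition 1.** *Under A1, a $p$-value that is exact, meaning uniformly distributed whenever $\alpha=0$, is conditionally valid.*

This is the classical Neyman structure of similar tests. Condition (4) is preserved by Bonferroni combinations, so it covers properly corrected specification searches. Any statistic also yields a conditionally valid $p$-value when it is ranked among its values on rotated data (Langsrud, 2005).

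The geometry behind our first theorem is as follows. Rotation places the mean direction at a point $u$ of the sphere $S^d$. Under the null, $u$ is uniform. Under an alternative, its density is proportional to $e^{a'u}$, where $a=\sqrt\tau X'\omega$ records the returns on the unknown efficient position. Small $p$-values occupy a small part of the sphere. A density that concentrates there must be steep, and its slope carries information about $a$. Hardy's inequality makes this precise.

### 2.3 From Significance to Sharpe Ratios

Define $t$ as the upper $p$-quantile of Student's distribution with $d$ degrees of freedom, and let $t_+=\max(t,0)$.

**Theorem 1.** *Assume A1 and $d\ge3$. Let $p$ be a conditionally valid $p$-value based on $T$ observations. There is a rule $\hat w$, based on those observations and $K+3$ more, such that for every $\theta$,*
$$
\mathbb E_\theta A(\hat w)_+^2\ \ge\ \mathbb E_\theta U(\hat w)\ \ge\ \frac{d-2}{d\,\tau}\left(\frac{d-2}{d}\,\mathbb E_\theta t_+^2-2\right). \tag{5}
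$$

The display in the introduction follows because $\tau\le T$ and $A_+^2\ge0$.

Neither $N$ nor any eigenvalue of $\Sigma$ appears in (5), and one rule serves all economies. Where the test has no power, the rule's expected $U$ is still at least $-2/\tau$.

As an illustration, take $K=0$ and 600 monthly observations. Suppose the root mean square of $t_+$ is 6. Then (5) gives a root-mean-square OOS Sharpe ratio of about 0.82 a year. A single known asset with noncentrality 6 has a Sharpe ratio of 0.85.

The bound compares expectations over repeated samples. It is not a guarantee conditional on one realized $t$.

### 2.4 From Detection to Out-of-Sample Detection

Many high-dimensional tests control size only under restrictions on $\Sigma$. For any Borel test $\varphi(Y,X)\in[0,1]$, define its total error at $\theta=(\alpha,B,\Sigma)$ by
$$
\operatorname{err}(\theta)=1-\mathbb E_\theta\varphi+\sup_{\tilde B}\mathbb E_{(0,\tilde B,\Sigma)}\varphi .
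$$
Only the size at the true covariance matrix enters. Let $\Phi$ be the standard normal distribution function.

**Theorem 2.** *Assume A1.*

*(i) Let $\varphi$ be any test on a first block of observations. Let a second block have constants $\tau_2$ and $d_2\ge18$, and put $s=\tau_2/(\tau+\tau_2)$ and $\eta=(d_2-1)^{-1/4}$. There is a rule $\hat w$ based on the two blocks such that*
$$
P_\theta\left\{\sqrt\tau A(\hat w)\ \ge\ \sqrt{s\delta}\;\Phi^{-1}\!\Big(1-\eta-\frac{\operatorname{err}(\theta)}{\delta}\Big)-\frac\pi2\right\}\ \ge\ 1-3\delta \tag{6}
$$
*for every $\theta$ and $\delta\in(0,1)$ for which the lower bound inside the braces is defined and positive.*

*(ii) Let $T\to\infty$, with $N$ arbitrary and $K=o(T)$. Let $\Theta_T$ be any sets of economies, and suppose some tests on $T$ observations satisfy $\sup_{\Theta_T}\operatorname{err}\to0$. Fix $\epsilon>0$ and add two blocks of $\lceil\epsilon T/2\rceil$ observations, in which $\hat\zeta_f$ stays bounded. Then there are rules based on the first two blocks for which $t_{\rm out}\to+\infty$ in probability on the third, uniformly over $\Theta_T$.*

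With critical values that grow slowly enough, both errors of the OOS test tend to zero. Conversely, an OOS test is itself a test. Under the conditions of (ii), the sample sizes needed for consistent detection by OOS tests and by all tests therefore agree to first order.

This supports the testing strategy of Luo, Zhou, and Zhou (2024), with two qualifications. The portfolio rule must suit the alternatives of interest, and we do not claim that the LASSO always does. Also, the benchmark must have fewer factors than observations. The theorems thus apply to dropping a group of any size when few factors are retained, but not to dropping one factor and retaining more than $T$.

## 3 Implications and Benchmark Cases

### 3.1 Out-of-Sample Replication of a t-Statistic

**Corollary 1.** *In the setting of Theorem 1, evaluate $\hat w$ on a further block of $T$ observations. For every $\theta$,*
$$
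\mathbb E_\theta (t_{\rm out})_+^2\ \ge\ \frac{\tau_{\rm out}}{\tau}\left(\frac{d-2}{d}\,\mathbb E_\theta t_+^2-2\right).
$$

For $K=0$ the ratio $\tau_{\rm out}/\tau$ is one. An equally long live record then reproduces the expected squared $t$-statistic of any exact test, up to the degrees-of-freedom factor and a deduction of 2.

### 3.2 Statistical Limits to Arbitrage

Inequality (5) can be averaged over any prior on $(\alpha,B,\Sigma)$. Suppose that under this prior no rule based on $T+K+3$ observations has expected $U$ above $c$. Then every conditionally valid test has
$$
\mathbb Et_+^2\le\Big(\frac d{d-2}\Big)^2\tau c+\frac{2d}{d-2}.
$$
Estimation risk can shelter large alphas from arbitrageurs, as in Da, Nagel, and Xiu (2024). Under A1, it does so only by hiding them from the econometrician as well.

### 3.3 Sparse Pricing Kernels

Theorem 1 also reduces the design of portfolio rules to the design of tests. Let $\zeta_S$ be the maximum squared Sharpe ratio of the assets in $S$. A Bonferroni combination of GRS tests gives the following.

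**Corollary 2.** *Assume A1, $K=0$, and $T\ge4$. There is a rule based on $T+3$ observations such that, for every $\theta$ and every nonempty set $S$ of assets,*
$$
\mathbb E_\theta U(\hat w)\ \ge\ \zeta_S-C(1+\zeta_S)\,\frac{|S|\log\{NT(1+\zeta_S)\}}{T},
$$
*where $C$ is an absolute constant.*

Bounds of this type are familiar in regression (Rigollet and Tsybakov, 2011). This one needs no tuning constant and no condition on $\Sigma$.

Maurey's sampling argument gives, for each $k$, a set with $|S|\le k$ and $\zeta_S\ge\zeta-\|\omega\|_1^2\max_j\Sigma_{jj}/k$. Under the assumptions of Luo, Zhou, and Zhou (2024), the expected utility loss is therefore $O(\sqrt{\log(NT)/T})$, which matches their rate when $N\ge T$. If only $k$ factors matter and $\zeta$ is bounded, the same rule loses $O(k\log(NT)/T)$.

### 3.4 Sharpness

**Proposition 2.** *Assume A1 and $K=0$.*

*(i) Take $N=1$ and the one-sided $t$-test. Suppose that $c_T\to c$ and that, for each large $T$, some rule on $T+3$ observations satisfies $T\,\mathbb E_\theta U\ge c_T\,\mathbb E_\theta t_+^2-C$ for all $\theta$. Then $c\le1$. If $c=1$, then $C\ge2$.*

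*(ii) For every $T\ge4$, $\zeta>0$, and $\epsilon>0$, there are a number of assets, an exact test on $T$ observations, and a prior on economies with maximum squared Sharpe ratio $\zeta$, with the following property. Averaged over the prior, $\mathbb Et_+^2\ge T\zeta$, whereas every rule on $T-1$ observations has $\mathbb EA(\hat w)^2\le\epsilon$.*

In (ii), a real-time investor earns almost nothing during the first $T$ periods. Afterwards her squared Sharpe ratio is at most $\zeta$ per period. She needs about $T$ further periods to accumulate $T\zeta$, so the doubling of the sample in Corollary 1 cannot be avoided in general. Theorem 2 needs less because it asks only that $t_{\rm out}$ diverge.

## 4 Conclusion

With normal returns and constant parameters, high dimension and an unknown covariance matrix do not prevent significant mispricing from being traded. Every exact test has a companion portfolio whose expected performance matches the strength of its evidence. For benchmarks with few factors and bounded sample Sharpe ratios, OOS Sharpe ratio tests detect consistently whatever any test does, with asymptotically the same amount of data.

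Our rules ignore transaction costs and leverage limits, and we give no bound on the cost of computing them. Whether comparable results hold under such constraints, or for non-normal returns, is left open.

# Appendices

## A.1 Proof of Proposition 1

Fix $v$. The function $\Pr_O\{p(Y,XO)\le v\}-v$ is bounded and depends on the data only through $(Y,XX')$. By rotation invariance and exactness, it has mean zero under every null.

The null laws form an exponential family with statistic $(Y,XX'+YY')$. Its natural parameter $(\Sigma^{-1}BF'Q_F,-\Sigma^{-1}/2)$ ranges over an open set. The statistic is therefore complete (Lehmann and Romano, 2005, Theorem 4.3.1), and the function vanishes almost everywhere. Apply this to rational $v$ and use monotonicity. ∎

## A.2 Proof of Theorem 1

### A.2.1 Notation

We write $\sigma$ for uniform probability on a sphere, $dO$ for Haar probability, and $e_0$ for the first coordinate vector of $\mathbb R^{d+1}$. Put
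$$
W(p)=\frac{(d-2)^2}{d}\,t_+^2-2(d-2).
$$
The right side of (5) is $\mathbb E_\theta W(p)/(d\tau)$.

Every $P_\theta$ is equivalent to Lebesgue measure. Consequently, a sequence of rules that is Cauchy in $L^2(P_\theta)$ for every $\theta$ has one limit common to all $\theta$. To obtain it, take a subsequence that converges almost everywhere under one $\theta$.

### A.2.2 Lemmas

**Lemma 1.** *Let $d\ge3$, and let $p(O)\in[0,1]$ satisfy $\Pr_O\{p\le v\}\le v$ for all $v$. Then for every $\psi\in H^1(S^d)$,*
$$
\int W(p(O))\,\psi(Oe_0)^2\,dO\ \le\ 4\int|\nabla\psi|^2\,d\sigma .
$$

*Proof.* We first derive the spherical form of Hardy's inequality. Let $\vartheta$ be the angle from $e_0$ and let $J=\cot\vartheta\,\nabla\vartheta$. Then $\operatorname{div}J=(d-2)\cot^2\vartheta-1$. For smooth $\psi$, expand
$$
0\le\int|2\nabla\psi+(d-2)\psi J|^2\,d\sigma
$$
and integrate the cross term by parts. The boundary terms at the poles vanish because $d\ge3$. This gives
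$$
(d-2)^2\int\cot^2\vartheta\;\psi^2\,d\sigma\le4\int|\nabla\psi|^2d\sigma+2(d-2)\int\psi^2d\sigma. \tag{A.1}
$$
Density and Fatou's lemma extend (A.1) to $H^1$.

Let $\psi^*$ be the rearrangement of $|\psi|$ that is a nonincreasing function of $\vartheta$. It has the same distribution as $|\psi|$. The Pólya–Szegő inequality on the sphere states that $\int|\nabla\psi^*|^2\le\int|\nabla\psi|^2$ (Baernstein, 2019, Chapter 7).

Under $\sigma$, $\sqrt d\cot\vartheta$ has Student's distribution with $d$ degrees of freedom. For $b>0$, the set $\{O:t_+^2>b\}$ thus has measure at most that of the cap $\{d(\cot\vartheta)_+^2>b\}$. For $c>0$, the set $\{O:\psi(Oe_0)^2>c\}$ has the measure of the cap $\{\psi^{*2}>c\}$. The two caps are nested, so their intersection has measure at least that of the intersection of the two sets. Integrating over $b$ and $c$ gives
$$
\int t_+^2\,\psi(Oe_0)^2\,dO\le d\int\cot^2\vartheta\;\psi^{*2}\,d\sigma .
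$$
Now apply (A.1) to $\psi^*$. ∎

The next lemma adapts the Laplacian risk formula of Stein (1981) to the sphere.

**Lemma 2.** *To every bounded measurable $V$ on $S^d$ one can assign a continuous tangent vector field $g_V$ with the following properties.*

*(a) On each ball $\{\|V\|_\infty\le b\}$, the map $V\mapsto g_V$ is bounded and continuous from the weak-star topology to the uniform norm.*

*(b) For orthogonal $O$, $g_{V\circ O}(u)=O'g_V(Ou)$.*

*(c) If $\int V\psi^2d\sigma\le4\int|\nabla\psi|^2d\sigma$ for all $\psi\in H^1$, then for every $a\in\mathbb R^{d+1}$,*
$$
\int\big(2a'g_V-|g_V|^2-V\big)\,e^{a'u}\,d\sigma(u)\ge0 .
$$

*Proof.* We use standard elliptic theory (Gilbarg and Trudinger, 2001, Chapters 8–9). The lowest eigenvalue $\lambda_V$ of $-4\Delta-V$ is simple and minimizes the Rayleigh quotient. Its $L^2$-normalized eigenfunction $\psi_V$ can be taken strictly positive. For each $q<\infty$, $\psi_V$ lies in $W^{2,q}$, with norm bounded in terms of $\|V\|_\infty$, $d$, and $q$. Define
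$$
g_V=2\nabla\psi_V/\psi_V .
$$
Uniqueness of $\psi_V$ gives (b).

On a ball of potentials, the eigenvalues are bounded and the functions $\psi_V$ are precompact in $C^1$. If $V_n\to V$ weak-star, every $C^1$ limit point of $\psi_{V_n}$ is a nonnegative normalized eigenfunction for $V$. It is not orthogonal to $\psi_V$, so it equals $\psi_V$. Thus $V\mapsto\psi_V$ is continuous into $C^1$. The ball is weak-star compact and metrizable, so $\min\psi_V$ is bounded away from zero on it. This proves (a).

Under the hypothesis of (c), $\lambda_V\ge0$. Hence, almost everywhere,
$$
-2\operatorname{div}g_V-|g_V|^2=-4\Delta\psi_V/\psi_V=V+\lambda_V\ge V.
$$
Multiply by $e^{a'u}$ and integrate. Since $g_V$ is tangent, $-\int e^{a'u}\operatorname{div}g_V\,d\sigma=\int a'g_V\,e^{a'u}\,d\sigma$. ∎

The last lemma turns a nonlinear function of returns into a position. It Rao–Blackwellizes the gradient in Stein's identity.

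**Lemma 3.** *Let $n\ge3$. Let $z$ and the columns of the $N\times n$ matrix $Z$ be i.i.d. $N(0,\Sigma)$, independent of a nondegenerate normal vector $D$. For each bounded Borel function $h(D,z)$, there is a function $\mathcal Lh(D,Z)\in\mathbb R^N$, free of $\Sigma$ and of the law of $D$, such that with $w=\Sigma^{-1}\mathbb E[zh\mid D]$,*
$$
\mathbb E[\mathcal Lh\mid D]=w,\qquad \mathbb E\|\mathcal Lh-w\|_\Sigma^2\le\frac3n\Big(\mathbb Eh^2-\mathbb E\|w\|_\Sigma^2\Big). \tag{A.2}
$$
*In particular, $\mathbb E\|\mathcal Lh\|_\Sigma^2\le\mathbb Eh^2$. If $h$ is smooth with bounded gradient, then*
$$
\mathcal Lh=\int_{S^{n-1}}\nabla_zh(D,Zu)\,d\sigma(u).
$$
*Finally,*
$$
\mathbb E\Big(\int h(D,Zu)\,d\sigma(u)-\mathbb E[h\mid D]\Big)^2\le\frac{\mathbb Eh^2}{n}. \tag{A.3}
$$

*Proof.* First let $h$ be smooth with bounded gradient, define $\mathcal Lh$ by the integral, and condition on $D$. The substitution $z=\Sigma^{1/2}\tilde z$ reduces the calculation to $\Sigma=I$. Each $Zu$ is standard normal, so Stein's identity gives $\mathbb E\mathcal Lh=w$.

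Expand $h=\sum_jh_j$ by Hermite degree. Then $\nabla h_j$ has degree $j-1$, $\mathbb E|\nabla h_j|^2=j\,\mathbb Eh_j^2$, and $\mathbb Eh_1^2=|w|^2$. The vectors $Zu$ and $Zv$ have cross-covariance $(u'v)I$. Mehler's formula therefore gives
$$
\mathbb E|\mathcal Lh|^2=\sum_{j\ge1}c_j\,\mathbb Eh_j^2,\qquad c_j=j\iint(u'v)^{j-1}\,d\sigma(u)\,d\sigma(v).
$$
Here $c_1=1$, and $c_j=0$ for even $j$. For $i\ge1$,
$$
c_{2i+1}=\frac{3\cdot5\cdots(2i+1)}{n(n+2)\cdots(n+2i-2)}\le\frac3n .
$$
This proves (A.2). The same expansion applied to $h$ itself gives (A.3), because $0\le\iint(u'v)^j\le1/n$ for $j\ge1$.

For general $h$, mollify in $(D,z)$. The mollifications are uniformly bounded, have bounded gradients, and converge almost everywhere. The map $\mathcal L$ is linear and an $L^2$ contraction on such functions. Their images are thus Cauchy under every parameter value. The common limit defines $\mathcal Lh$, and both displays pass to the limit. ∎

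### A.2.3 Proof of Theorem 1

The first inequality in (5) follows from (1). We prove the second in three steps.

**(1) A forecast of the efficient position's return.** Fix an integer $k\ge1$ and let $W_k=\min(W,k)$. Let $V_{Y,X}(u)$ be the average of $W_k(p(Y,XO))$ over the orthogonal matrices with $Oe_0=u$, under the invariant probability on that coset. These potentials are uniformly bounded and satisfy $V_{Y,XO}=V_{Y,X}\circ O$. By (4) and Lemma 1, they meet the hypothesis of Lemma 2(c) for almost every $(Y,X)$.

Write $g_{Y,X}$ for the corresponding field and put
$$
G(Y,X)=g_{Y,X}(e_0)=(0,G_1,\dots,G_d)'.
$$
By Fubini's theorem, $(Y,X)\mapsto V_{Y,X}$ is weak-star measurable. Lemma 2(a) then shows that $G$ is bounded and Borel. Lemma 2(b) gives
$$
G(Y,XO)=O'g_{Y,X}(Oe_0). \tag{A.4}
$$

Fix $\theta$ and set $a(X)=\sqrt\tau X'\omega$, so that $a(XO)=O'a(X)$. Let $\mathbb E_0$ denote expectation when $x$ is centered and all other laws in (3) are unchanged. The likelihood ratio of $P_\theta$ to this law is $\exp\{a(X)'e_0-\tau\zeta/2\}$. Under $\mathbb E_0$ we may replace $X$ by $XO$ and average over $O$. With (A.4), this gives
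$$
\begin{aligned}
&\mathbb E_\theta\big[2a'G-|G|^2-W_k(p)\big]\\
&\qquad=e^{-\tau\zeta/2}\,\mathbb E_0\int\big(2a'g_{Y,X}-|g_{Y,X}|^2-V_{Y,X}\big)e^{a'u}\,d\sigma(u)\ \ge\ 0 .
\end{aligned}
$$

Now $2a'G-|G|^2=\sum_{i=1}^d(2\sqrt\tau\,\omega'z_i\,G_i-G_i^2)$. By (A.4), permuting the contrasts permutes the $G_i$, so the $d$ summands have equal means. With $h=G_1/\sqrt\tau$, we obtain
$$
\mathbb E_\theta\big[2h\,\omega'z_1-h^2\big]\ge\frac{\mathbb E_\theta W_k(p)}{d\tau}. \tag{A.5}
$$

**(2) From the forecast to a position.** Regard $h$ as a function of $D=(Y,x,z_2,\dots,z_d)$ and $z_1$. The $K+3$ additional observations supply two independent contrasts. Let $Z$ consist of these and $z_1$, and define $\hat w_k=\mathcal Lh(D,Z)$. Lemma 3 with $n=3$ gives
$$
\mathbb E_\theta\hat w_k'\alpha=\mathbb E_\theta[h\,\omega'z_1],\qquad \mathbb E_\theta\|\hat w_k\|_\Sigma^2\le\mathbb E_\theta h^2 .
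$$
By (1) and (A.5), for every $\theta$,
$$
\mathbb E_\theta\|\hat w_k-\omega\|_\Sigma^2\le\zeta-\frac{\mathbb E_\theta W_k(p)}{d\tau}\le\zeta+\frac2\tau. \tag{A.6}
$$

**(3) Removing the truncation.** Fix one parameter $\theta_0$. By (A.6), the sequence $\hat w_k$ is bounded in $L^2(P_{\theta_0})$. Weak compactness and Mazur's lemma give finite convex combinations $\bar w_k$ of $\{\hat w_j:j\ge k\}$ that converge in this space. A subsequence converges Lebesgue-almost everywhere to a rule $\hat w$.

The loss is convex and $W_j\ge W_k$ for $j\ge k$. Hence $\bar w_k$ also satisfies (A.6) for every $\theta$. Fatou's lemma and monotone convergence give
$$
\mathbb E_\theta\|\hat w-\omega\|_\Sigma^2\le\zeta-\frac{\mathbb E_\theta W(p)}{d\tau},
$$
which is (5). ∎

## A.3 Proof of Theorem 2

**(1) Construction.** Write the test as $\varphi(D,x)$, where now $D=(Y,z_1,\dots,z_d)$. Put $m=\sqrt\tau\,\alpha$.

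The second block supplies $x_2\sim N(\sqrt{\tau_2}\,\alpha,\Sigma)$ and $d_2$ contrasts. Call one contrast $z_0$, and collect the other $n=d_2-1$ in $Z$. Set
$$
\bar x=(1-s)x+\sqrt{s(1-s)}\,x_2,\qquad \bar z=\sqrt{1-s}\,z_0 .
$$
Then $\bar x\sim N(m,(1-s)\Sigma)$ and $\bar z\sim N(0,(1-s)\Sigma)$. The quantities $D,\bar x,\bar z,Z$ are independent.

Suppose for now that $\varphi$ is smooth with bounded gradient. Note that $\eta<1/2$. For $y\in\mathbb R^N$ and $v\in[0,1]$, define
$$
\hat M(y)=\int\varphi(D,y+\sqrt s\,Zu)\,d\sigma(u),\qquad \Psi(v)=\Phi^{-1}\big(\eta+(1-2\eta)v\big),
$$
and let $H=\Psi\circ\hat M$. The rule is
$$
\hat w=\int_0^{\pi/2}\nabla H(y_\vartheta)\cos\vartheta\,d\vartheta,\qquad y_\vartheta=\bar x\sin\vartheta+\bar z\cos\vartheta .
$$

**(2) A gradient bound.** We claim that for each fixed $y$,
$$
\mathbb E\|\nabla H(y)\|_\Sigma^2\le4/s. \tag{A.7}
$$
Let $M(y)=\mathbb E[\varphi(D,y+\sqrt s\,z)\mid D]$ with $z\sim N(0,\Sigma)$. Then $\nabla M=s^{-1/2}\Sigma^{-1}\mathbb E[z\varphi\mid D]$.

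Let $I=\Phi'\circ\Phi^{-1}$. Among functions $0\le g\le1$ with a given mean, the covariance with a standard normal variable is largest for the indicator of its upper tail. Hence $\|\Sigma^{-1}\mathbb E[zg]\|_\Sigma\le I(\mathbb Eg)$, as in Bakry and Ledoux (1996). Taking $g=\varphi$ and $g=\eta+(1-2\eta)\varphi$ gives
$$
\|\nabla M\|_\Sigma\le(2\pi s)^{-1/2},\qquad \Psi'(M)\|\nabla M\|_\Sigma\le s^{-1/2}. \tag{A.8}
$$
Lemma 3, applied to $h=\varphi(D,y+\sqrt s\,z)-1/2$, gives
$$
\mathbb E\|\nabla\hat M-\nabla M\|_\Sigma^2\le\frac3{4ns},\qquad \mathbb E(\hat M-M)^2\le\frac1{4n}.
$$

On $[\eta,1-\eta]$, concavity gives $I\ge\eta\sqrt{2/\pi}$, and Mills' inequality gives $|\Phi^{-1}|/I\le1/\eta$. Therefore $\Psi'\le\sqrt{\pi/2}/\eta$ and $|\Psi''|\le\sqrt{\pi/2}/\eta^2$. Write
$$
\nabla H-\Psi'(M)\nabla M=\Psi'(\hat M)(\nabla\hat M-\nabla M)+\big(\Psi'(\hat M)-\Psi'(M)\big)\nabla M .
$$
The root mean square of the $\Sigma$-norm of this difference is at most
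$$
\frac1{\sqrt{ns}}\left(\frac{\sqrt{3\pi/8}}{\eta}+\frac1{4\eta^2}\right)\le\frac1{\eta^2\sqrt{ns}}=\frac1{\sqrt s}.
$$
Together with (A.8), this proves (A.7).

**(3) Mean and risk of the position.** We use the rotation argument of Maurey and Pisier (Pisier, 1986). The derivative of $y_\vartheta$ is $m\cos\vartheta+\xi_\vartheta$, where
$$
\xi_\vartheta=(\bar x-m)\cos\vartheta-\bar z\sin\vartheta .
$$
For each $\vartheta$, $\xi_\vartheta$ is $N(0,(1-s)\Sigma)$ and independent of $(y_\vartheta,D,Z)$. Thus
$$
H(\bar x)-H(\bar z)=\hat w'm+\Xi,\qquad \Xi=\int_0^{\pi/2}\nabla H(y_\vartheta)'\xi_\vartheta\,d\vartheta. \tag{A.9}
$$
Since $y_\vartheta$ is independent of $(D,Z)$, (A.7) and Minkowski's inequality give
$$
\mathbb E\|\hat w\|_\Sigma^2\le4/s,\qquad \mathbb E\,\Xi^2\le\pi^2/s. \tag{A.10}
$$

For Borel $\varphi$, use mollifications $\varphi_k$ with values in $[0,1]$ that converge almost everywhere. For each $y$, $\hat M_k(y)\to\hat M(y)$ in $L^2$, and $\nabla\hat M_k(y)$ is Cauchy in $L^2$ by Lemma 3. Since $\Psi'$ is bounded and continuous, $\nabla H_k(y)$ is also Cauchy in $L^2$. Dominated convergence, using (A.7), shows that $\hat w_k$ and $\Xi_k$ are Cauchy under every $\theta$. Let $\hat w$ be the common limit of the $\hat w_k$. The first identity in (A.9) and the bounds (A.10) hold for the limits.

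**(4) Proof of (i).** For each $u$, the vectors $\bar x+\sqrt s\,Zu$ and $\bar z+\sqrt s\,Zu$ are independent of $D$, with laws $N(m,\Sigma)$ and $N(0,\Sigma)$. Because $F'Q_F$ is invertible, the law of $D$ under $\theta$ is also its law under some null $(0,\tilde B,\Sigma)$. It follows that
$$
\mathbb E\big[1-\hat M(\bar x)+\hat M(\bar z)\big]\le\operatorname{err}(\theta).
$$
Let $L=\Phi^{-1}(1-\eta-\operatorname{err}(\theta)/\delta)$. By Markov's inequality and (A.10), each of the following holds with probability at least $1-\delta$:
$$
H(\bar x)-H(\bar z)\ge2L,\qquad |\Xi|\le\frac{\pi}{\sqrt{s\delta}},\qquad \|\hat w\|_\Sigma\le\frac2{\sqrt{s\delta}} .
$$
On their intersection, (A.9) gives $\hat w'm\ge2L-\pi/\sqrt{s\delta}>0$. Dividing by $\|\hat w\|_\Sigma$ proves (6).

**(5) Proof of (ii).** We have $\tau\le T$, while $\tau_2$ and $\tau_{\rm out}$ are at least a fixed multiple of $T$. Thus $s$ and $\tau_{\rm out}/\tau$ are bounded away from zero. Since $K=o(T)$, both $d_2$ and $d_{\rm out}$ diverge, and $\eta\to0$.

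For each fixed $\delta$, the lower bound in (6) therefore diverges uniformly over $\Theta_T$. Hence $\sqrt{\tau_{\rm out}}A(\hat w)\to+\infty$ in probability, uniformly, and (2) completes the proof. ∎

## A.4 Proofs for Section 3

### A.4.1 Proof of Corollary 1

We have $\mathbb E[d/\chi_d^2]=d/(d-2)$. Jensen's inequality gives $\mathbb E(b+\xi)_+^2\ge b_+^2$. By (2),
$$
\mathbb E(t_{\rm out})_+^2\ge\frac d{d-2}\,\tau_{\rm out}\,\mathbb EA(\hat w)_+^2 .
$$
Replacing a zero position cannot lower $A_+^2$. Now apply (5). ∎

### A.4.2 Proof of Corollary 2

For $1\le k=|S|\le d=T-1$, let
$$
y_S=\min_w\frac1T\sum_{t=1}^T(1-w'r_{t,S})^2 .
$$
This is the regression of Britten-Jones (1999) and Luo, Zhou, and Zhou (2024). Its population minimum is $1/(1+\zeta_S)$. Thus $\mathbb Ey_S\le1/(1+\zeta_S)$, and Jensen's inequality gives $\mathbb E\log(1/y_S)\ge\log(1+\zeta_S)$.

Also, $y_S$ is the squared distance from $e_0$ to the span of the rows of $X$ indexed by $S$. After a random rotation it is Beta$(b,k/2)$, with $b=(T-k)/2$. Let $p_S$ be that distribution function evaluated at $y_S$. Since $\sum_{S\ne\emptyset}(2N)^{-|S|}\le1$, the $p$-value
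$$
p=\min\Big\{1,\ \min_{1\le|S|\le d}(2N)^{|S|}p_S\Big\}
$$
is conditionally valid.

The law Beta$(b,k/2)$ stochastically dominates Beta$(b,k)$. With $\mathrm B$ the beta function, this gives
$$
p_S\le \frac{y_S^b}{b\,\mathrm B(b,k)}=y_S^b\prod_{i=1}^{k-1}\Big(1+\frac bi\Big)\le T^ky_S^b .
$$
For $t\ge0$, the Student tail is half the Beta$(d/2,1/2)$ distribution function at $(1+t^2/d)^{-1}$. Since $\mathrm B(d/2,1/2)\le2$, this tail is at least $(1+t^2/d)^{-d/2}/(2T)$. Therefore
$$
\log\Big(1+\frac{t_+^2}d\Big)\ge-\frac2d\log(2Tp)\ge\frac{T-k}d\log\frac1{y_S}-\frac{4k}d\log(2NT),
$$
where the first inequality is trivial if $t<0$. Take expectations, and use Jensen's inequality and $e^{-v}\ge1-v$:
$$
\frac{\mathbb Et_+^2}{d}\ge\zeta_S-(1+\zeta_S)\frac kd\big\{\log(1+\zeta_S)+4\log(2NT)\big\}.
$$
Insert this in (5), noting that $1-5/T\le(d-2)^2/(dT)\le1$. This proves the claim for $k\le d$. For $k>d$, it follows from $\mathbb EU\ge-2/T$ once $C\ge1$. ∎

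### A.4.3 Proof of Proposition 2

**(i)** Take $\Sigma=1$ and $m=\sqrt T\alpha$. Then
$$
TU(\hat w)=m^2-(\sqrt T\hat w-m)^2,\qquad \mathbb Et_+^2=\frac d{d-2}\,v(m),
$$
where $v(m)=\mathbb E(m+\xi)_+^2=m^2+1-o(1)$ as $m\to\infty$.

Put the squared-cosine prior on $m\in[L,2L]$, whose Fisher information is $4\pi^2/L^2$. The van Trees inequality bounds Bayes mean squared error below by the reciprocal of the sum of the sample and prior informations (Gill and Levit, 1995). Here this bound is $\{(T+3)/T+4\pi^2/L^2\}^{-1}$. Averaging the assumed inequality over the prior and letting $T\to\infty$ gives
$$
c\,\mathbb Ev(m)-C\le\mathbb Em^2-(1+4\pi^2/L^2)^{-1}.
$$
Letting $L\to\infty$ proves both assertions.

**(ii)** Draw $b\sim N(0,I_T)$. For an integer $J$, put $j(b)=\lceil J\Phi(b_1)\rceil$. Given $b$, the economy has three groups of assets:

- $T$ assets with returns $u_t\sim N(0,I_T)$;
- one asset with return $y_t=b'u_t+\kappa\xi_t$, where $\kappa>0$ and $\xi_t$ is independent standard normal noise;
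- $J$ further independent assets with unit variance, of which asset $j(b)$ has mean $\sqrt\zeta$ and the others have mean zero.

The maximum squared Sharpe ratio is $\zeta$.

Consider a rule on $T-1$ observations. Let $\rho_j$ be the share of asset $j$ in the sum of the squared weights on the last group, with $\rho_j=0$ if that sum is zero. Then $A(\hat w)^2\le\zeta\rho_{j(b)}$.

Let $Q$ be the joint law with the nonzero mean removed. Under $Q$, the data are generated from $(u_t,b'u_t)_{t<T}$ and independent noise. Given $(u_t,b'u_t)_{t<T}$, the variable $b_1$ is normal with almost surely positive variance. By dominated convergence,
$$
\mathbb E_Q\rho_{j(b)}\le\epsilon_J:=\mathbb E\max_jQ\{j(b)=j\mid(u_t,b'u_t)_{t<T}\}\longrightarrow0\quad\text{as }J\to\infty .
$$
The bound $\epsilon_J$ depends on neither the rule nor $\kappa$. The likelihood ratio of the true joint law to $Q$ has second moment $e^{(T-1)\zeta}$. By the Cauchy–Schwarz inequality and $\rho_j^2\le\rho_j$,
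$$
\mathbb EA(\hat w)^2\le\zeta\,(e^{T\zeta}\epsilon_J)^{1/2}.
$$
Choose $J$ so that this is at most $\epsilon$.

With $T$ observations, compute $\hat b=(\sum_tu_tu_t')^{-1}\sum_tu_ty_t$ and apply the one-sided $t$-test to asset $j(\hat b)$. The choice of asset depends only on $R'R=XX'$, which rotation leaves unchanged. The test is therefore exact under every null, as in Läuter (1996).

As $\kappa\to0$, $\Pr\{j(\hat b)=j(b)\}\to1$. Given $b$, this event is independent of the last group of assets. Hence
$$
\mathbb Et_+^2\ge\Pr\{j(\hat b)=j(b)\}\,\frac d{d-2}\,T\zeta,
$$
which is at least $T\zeta$ for small $\kappa$. ∎
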